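\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CI}{C_{\mathrm{I}}}
\newcommand{\CII}{C_{\mathrm{II}}}
\newcommand{\hCI}{\widehat{C}_{\mathrm{I}}}
\newcommand{\hCII}{\widehat{C}_{\mathrm{II}}}

\begin{document}

\title{Multi-Server Private Information Retrieval with Coded Side Information: The Capacity without Collusion When the Demand Is in the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies private information retrieval from $N$ servers that store the same $K$ messages, for a user who holds a random linear combination of $M$ of the messages. Only the index of the demanded message must be hidden. Our principal result concerns non-colluding servers, a demand that appears in the combination, and $3\le M\le K-1$. Here the capacity was known to be $1/2$ for one server, and the best known rate for $N$ servers was $N/(N+1)$. We show that the capacity, taken as a supremum over finite fields, is $1-\min\{M-1,K-M\}/(NK)$ for all $N\ge2$ when the average download is counted, and $1-1/(2N)$ for all $N\ge1$ when the worst-case download is counted. The converses hold over every field and allow nonlinear answers. The values are attained over fields of suitable degree and approached over all large fields. For a demand outside the combination, we determine the capacity against $T<N$ colluding servers when $M+1$ divides $K$.
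\end{abstract}

\section{Introduction}
Private information retrieval (PIR) allows a user to obtain one of $K$ stored messages while hiding its index from the servers~\cite{Chor}. When the database is replicated on $N$ servers, the best download rate is known both without collusion~\cite{SJ} and with it~\cite{SJT}. Kadhe \emph{et al.}~\cite{Kadhe} showed that the rate improves if the user already has some messages whose indices the servers do not know.

Heidarzadeh, Kazemi, and Sprintson~\cite{HKS,HKSj} introduced PIR with coded side information (PIR-CSI), in which the user has only one linear combination of $M$ messages. They solved the single-server problem. The capacity is $\lceil K/(M+1)\rceil^{-1}$ if the demand does not appear in the combination (Model~I). If it does appear (Model~II), the capacity is $1$ for $M\in\{2,K\}$ and $1/2$ for $3\le M\le K-1$.

For $N$ non-colluding servers, Kazemi \emph{et al.}~\cite{KKHS} combined these protocols with that of~\cite{SJ}. In Model~II with $3\le M\le K-1$ they obtained the rate $N/(N+1)$, and stated that it is optimal among server-symmetric protocols. We know of no higher rate in the literature. For uncoded side information, Wang \emph{et al.}~\cite{WHS} improved on the corresponding combined protocol when $M+1$ does not divide $K$, which refuted a converse claimed in~\cite{LG}. The different problem in which the indices of the side information must also be hidden is treated in~\cite{CWJ} for colluding servers and uncoded side information, and in~\cite{HKSj,LJ} for one server and coded side information.

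In this paper, we extend both theorems of~\cite{HKS} to several servers, with no symmetry or linearity assumption.

\subsection{Main Contributions}
Our principal contribution is the capacity of Model~II with non-colluding servers and $3\le M\le K-1$. As in~\cite{HKSj,LJ}, the capacity is a supremum over finite fields. For $N\ge2$ it equals
\[
1-\frac{\min\{M-1,K-M\}}{NK}.
\]
This always exceeds $N/(N+1)$, and it depends on $K$ and $M$, unlike the single-server capacity. With two servers and fixed $M$ it tends to $1$ as $K$ grows, whereas the earlier rate is $2/3$. The optimal protocol has a random download length. If the longest download is counted instead, the capacity is $1-1/(2N)$ for every $N\ge1$. This is the value $1/2$ of~\cite{HKS} at $N=1$, and it exceeds $N/(N+1)$ for all $N\ge2$.

For Model~I with $T<N$ colluding servers, we give upper and lower bounds that coincide when $M+1$ divides $K$.

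Several ingredients come from earlier work. Queries of weight $M-1$ or $M$ are used in~\cite{HKS}, and randomly placed empty queries in~\cite{TSC,WHS}. Answers that are linear only over a subfield were brought to coded side information by Lu and Jafar~\cite{LJ}, and our use of traces resembles the repair scheme of~\cite{GW}. The converse for Model~II rests on an entropy inequality of Brascamp--Lieb type (cf.~\cite{CC}), which we prove directly. The converse for Model~I reveals messages at random, in the spirit of the satisfiability coding lemma~\cite{PPZ}.

\section{Problem Formulation}
Let $q=p^r$ with $p$ prime. Write $\F_q^\times=\F_q\setminus\{0\}$ and $[i]=\{1,\dots,i\}$. Logarithms are to base $2$. The \emph{weight} of $v\in\F_q^K$ is the size of its support $\supp v$, and $e_1,\dots,e_K$ are the unit vectors.

Each of $N$ servers stores $X=(X_1,\dots,X_K)$. The messages are independent and uniform on $\F_q^m$, so each has entropy $L=m\log q$. Put $v\cdot X=\sum_i v_iX_i$. The user knows a vector $y$, uniform among the vectors of weight $M$ in $\F_q^K$, and the \emph{side information} $Y=y\cdot X$. Let $S=\supp y$. The user demands $X_W$, where the law of $W$ given $y$ is one of the following.

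\subsubsection*{Model I} $W$ is uniform on $[K]\setminus S$.
\subsubsection*{Model II} $W$ is uniform on $S$.

\smallskip
In both models $W$ is uniform on $[K]$. The servers know the model and $M$, but not $(W,y)$.

From $(W,y)$ and private randomness, the user generates queries $Q_1,\dots,Q_N$ with values in finite sets. As in~\cite{HKSj,LJ}, the tuple $(W,y,Q_1,\dots,Q_N)$ is independent of $X$. Server $n$ returns an answer $A_n$, which may be any deterministic function of $Q_n$ and $X$. We impose two conditions.
\begin{itemize}
\item \emph{Privacy:} for every set $\mathcal T$ of $T$ servers, $(Q_n)_{n\in\mathcal T}$ is independent of $W$. Non-colluding servers correspond to $T=1$.
\item \emph{Recoverability:} $X_W$ is determined by $W$, $y$, $Y$, the queries, and the answers.
\end{itemize}
A protocol meeting both is a \emph{PIR-CSI--I} or \emph{PIR-CSI--II protocol}, according to the model.

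An \emph{instance} $\omega$ is a value of $(W,y,Q_1,\dots,Q_N)$ that has positive probability. Once an instance is fixed, the answers are functions of $X$ alone. All entropies below are taken over $X$ with the instance fixed, and $\E$ averages over the remaining randomness. Define
\[
D(\omega)=\sum_{n=1}^N H(A_n),\quad D=\E D(\omega),\quad \widehat D=\max_\omega D(\omega).
\]
The \emph{rate} of a protocol is $L/D$, and its \emph{worst-case rate} is $L/\widehat D$. Their suprema over all $m$ and all protocols are denoted by $\CI(q)$ and $\hCI(q)$ in Model~I, and by $\CII(q)$ and $\hCII(q)$ in Model~II. Omitting the argument means taking the supremum over $q$ as well.

\section{Main Results}
Theorem~\ref{thm:I} concerns Model~I and is proved in Section~\ref{sec:I}. Theorem~\ref{thm:II}, the principal result, concerns Model~II and is proved in Section~\ref{sec:II}.

\begin{theorem}\label{thm:I}
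Let $1\le T<N$ and $0\le M<K$, and put $\mu=T/N$ and $\gamma=K/(M+1)$. For every $q$,
\[
\frac{1-\mu}{1-\mu^{\lceil\gamma\rceil}}\le\hCI(q)\le\CI(q)\le\frac{1-\mu}{1-\mu^{\gamma}}.
\]
In particular, if $M+1$ divides $K$, both capacities equal $(1+\mu+\dots+\mu^{\gamma-1})^{-1}$.
\end{theorem}

The contribution here is the converse under collusion. The lower bound follows by combining known protocols.

\begin{theorem}\label{thm:II}
Let $T=1$ and $3\le M\le K-1$.
\begin{enumerate}
\item[(i)] For $N\ge2$,
\[
\CII=1-\frac{\min\{M-1,K-M\}}{NK},
\]
and $\CII(q)=\CII$ if $q=p^r\ge3$ and $N-1$ divides $r$.
\item[(ii)] For $N\ge1$,
\[
\hCII=1-\frac1{2N},
\]
and $\hCII(q)=\hCII$ if $q=p^r\ge3$ and $2N-1$ divides $r$.
\end{enumerate}
In both parts, the capacity over any field with $q\ge N+2$ is at least the displayed value divided by $1+4N/\sqrt{\log q}$.
\end{theorem}

For two servers, part~(i) is thus exact over every field with $q\ge3$, which is the range of fields in~\cite{HKS}. For $N=2$, $K=4$, and $M=3$, the two capacities are $7/8$ and $3/4$, compared with the rate $2/3$ of~\cite{KKHS}. The other values of $M$ need no new argument. For $M=1$ nothing is downloaded, and for $M\in\{2,K\}$ one server already achieves rate $1$ when $q\ge3$~\cite{HKS}.

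In~\cite{KKHS}, a protocol is called server-symmetric if, given $(W,y)$, the triple $(Q_n,A_n,X)$ has the same law for all $n$. Any protocol gains this property if the roles of the servers are permuted uniformly at random and each server is told its role. Theorem~\ref{thm:II} therefore shows that $N/(N+1)$ is not an upper bound under that definition when $N\ge2$ and $q$ is large, prime or not. The converse in~\cite{KKHS} uses a stronger property~\cite[Lemma~1]{KKHS}: for each other demand, a single choice of side information reproduces the query laws of all servers.

We do not determine the capacity of Model~I when $M+1$ does not divide $K$, that of Model~II under collusion, or the exact values over the remaining fields in Theorem~\ref{thm:II}.

\section{The PIR-CSI--I Problem}\label{sec:I}

\subsection{Proof of Converse for Theorem~\ref{thm:I}}
Write $A_{\mathcal T}=(A_n)_{n\in\mathcal T}$ and $X_U=(X_i)_{i\in U}$. We use Han's inequality~\cite[Sec.~17.6]{CT}: the average of $H(A_{\mathcal T}|X_U)$ over all $T$-subsets $\mathcal T$ of $[N]$ is at least $\mu H(A_{[N]}|X_U)$.

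\begin{lemma}
For $1\le T<N$, every PIR-CSI--I protocol satisfies $D\ge L(1-\mu^\gamma)/(1-\mu)$.
\end{lemma}

\begin{proof}
For an instance $\omega$ and $U\subseteq[K]$, let $F_\omega(U)$ be the average of $H(A_{\mathcal T}|X_U)$ over all $T$-subsets, and set
\[
\psi_\omega(U)=\frac{\mu L}{1-\mu}-F_\omega(U).
\]
This function is nondecreasing in $U$, though it may be negative.

Suppose that $S\subseteq U$ and $W\notin U$. Then $X_W$ is independent of $X_U$ and is determined by $(A_{[N]},X_U)$. Hence
\begin{align*}
H(A_{[N]}|X_U)&=L+H(A_{[N]}|X_{U\cup\{W\}})\\
&\ge L+F_\omega(U\cup\{W\}).
\end{align*}
Han's inequality gives $F_\omega(U)\ge\mu L+\mu F_\omega(U\cup\{W\})$, that is, $\psi_\omega(U)\le\mu\psi_\omega(U\cup\{W\})$. With $\kappa=(1-\mu)/\mu$, this reads
\begin{equation}\label{eq:step}
\psi_\omega(U\cup\{W\})-\psi_\omega(U)\ge\kappa\,\psi_\omega(U).
\end{equation}

Let $\psi(U)=\E\psi_\omega(U)$. Each term $H(A_{\mathcal T}|X_U)$ depends on $\omega$ only through the queries sent to $\mathcal T$. By privacy,
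\begin{equation}\label{eq:priv}
\E[\psi_\omega(U)\mid W=w]=\psi(U)\quad\text{for all $w$ and $U$.}
\end{equation}

For $\theta\in[0,1]$, let the random set $R$ contain each index of $[K]$ independently with probability $\theta$, and let $R_w=R\setminus\{w\}$. Define $\Phi(\theta)=\E\psi(R)$ and
\[
a_w=\E\psi(R_w),\qquad d_w=\E\psi(R_w\cup\{w\})-a_w.
\]
Then $\Phi=a_w+\theta d_w$ for every $w$. Since $\E\psi(R)$ is multilinear in the $K$ inclusion probabilities, the chain rule gives $\Phi'=\sum_w d_w$.

Fix an instance with demand $w$, and average over $R$ only. The event $S\subseteq R_w$ has probability $\theta^M$, and conditioned on it $R_w$ has the law of $R_w\cup S$. Outside this event the increment below is nonnegative. By~\eqref{eq:step} and monotonicity,
\begin{align*}
\E_R[\psi_\omega(R_w\cup\{w\})-\psi_\omega(R_w)]
&\ge\kappa\theta^M\E_R\psi_\omega(R_w\cup S)\\
&\ge\kappa\theta^M\E_R\psi_\omega(R_w).
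\end{align*}
Averaging over $\omega$ given $W=w$ and using~\eqref{eq:priv}, we get $d_w\ge\kappa\theta^Ma_w=\kappa\theta^M(\Phi-\theta d_w)$. Solving for $d_w$ and summing over $w$,
\[
\Phi'(\theta)\ge\frac{K\kappa\theta^M}{1+\kappa\theta^{M+1}}\,\Phi(\theta).
\]
Thus $\Phi(\theta)(1+\kappa\theta^{M+1})^{-\gamma}$ is nondecreasing, whatever the sign of $\Phi$. As $1+\kappa=1/\mu$, we obtain $\Phi(0)\le\mu^\gamma\Phi(1)$.

Finally, $\Phi(1)=\mu L/(1-\mu)$, and subadditivity gives $F_\omega(\emptyset)\le\mu D(\omega)$. Therefore
\[
\frac{\mu L}{1-\mu}-\mu D\le\Phi(0)\le\mu^\gamma\frac{\mu L}{1-\mu},
\]
which is the claim.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:I}}
Let $g=\lceil\gamma\rceil$. Sun and Jafar~\cite{SJT} give a zero-error protocol for $g$ messages, each consisting of $N^g$ symbols of a sufficiently large field. It always downloads $1+\mu+\dots+\mu^{g-1}$ times the length of a message, and the law of the queries to any $T$ servers does not depend on the desired index. We choose $m$ so that a message consists of $N^g$ symbols of a large extension of $\F_q$.

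Following~\cite{Kadhe,KKHS}, we apply this protocol to $g$ combinations of messages, formed essentially as in~\cite{HKSj}. Fix sets $I_1,\dots,I_g$ of size $M+1$ that cover $[K]$, and for each $j\in[K]$ fix $i(j)$ with $j\in I_{i(j)}$.

\emph{Step 1:} The user draws $j$ uniformly from $[K]$. It then draws a permutation $\sigma$ of $[K]$ uniformly subject to $\sigma(j)=W$ and $\sigma(I_{i(j)}\setminus\{j\})=S$.

\emph{Step 2:} The user forms vectors $v_1,\dots,v_g$ with $\supp v_i=\sigma(I_i)$. The vector $v_{i(j)}$ agrees with $y$ on $S$, and all other nonzero entries are independent and uniform on $\F_q^\times$. These vectors are sent to every server.

\emph{Step 3:} The user retrieves $v_{i(j)}\cdot X$ from $(v_1\cdot X,\dots,v_g\cdot X)$ by the protocol of~\cite{SJT}, and subtracts $Y$.

\begin{lemma}
This is a PIR-CSI--I protocol of worst-case rate at least $(1-\mu)/(1-\mu^g)$.
\end{lemma}

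\begin{proof}
Step~3 yields a nonzero multiple of $X_W$ at the stated rate. Given $W$, the set $S$ is uniform and so is $j$, which makes $\sigma$ a uniform permutation. Given $(W,j,\sigma)$, all nonzero entries of $v_1,\dots,v_g$ are independent and uniform. Hence these vectors are independent of $W$. The queries that any $T$ servers receive in Step~3 have a fixed law given everything chosen earlier, so privacy holds.
\end{proof}

\section{The PIR-CSI--II Problem}\label{sec:II}
Throughout this section $T=1$ and $3\le M\le K-1$. Put
\[
c=\max\{M,K-M+1\},\qquad\rho=c/K.
\]
Then $(K+1)/2\le c\le K-1$, and the value in Theorem~\ref{thm:II}(i) is $1-(1-\rho)/N$.

\subsection{Proof of Converse for Theorem~\ref{thm:II}}
\emph{Lines} and \emph{planes} are subspaces of $\F_q^K$ of dimension one and two. For a subspace $V$, write $V\cdot X=(v\cdot X)_{v\in V}$, so that $H(V\cdot X)=L\dim V$. After decoding, the user knows $P\cdot X$ for the plane $P=\operatorname{span}\{e_W,y\}$. The next lemma limits how much one answer can say about the planes of all possible demands.

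\begin{lemma}\label{lem:planes}
For each $w\in[K]$, let $P_w=\operatorname{span}\{e_w,y^{(w)}\}$, where $y^{(w)}$ has weight $M$ and $w\in\supp y^{(w)}$. Every function $A$ of $X$ satisfies
\begin{align}
\min_{w}I(A;P_w\cdot X)&\le\tfrac12H(A),\label{eq:min}\\
\sum_{w=1}^KI(A;P_w\cdot X)&\le c\,H(A).\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}
Put $h=H(A)$ and $f(V)=I(A;V\cdot X)$, so that $0\le f\le h$ and $f(\{0\})=0$. For subspaces $V$ and $V'$, the variable $(V\cap V')\cdot X$ is a function of each of $V\cdot X$ and $V'\cdot X$, and the two together are equivalent to $(V+V')\cdot X$. By submodularity of entropy,
\begin{multline*}
H(V\cdot X|A)+H(V'\cdot X|A)\\
\ge H((V+V')\cdot X|A)+H((V\cap V')\cdot X|A).
\end{multline*}
Without the conditioning, the dimension formula makes this an equality. Subtracting, and using $f(V+V')\le h$, gives
\begin{equation}\label{eq:super}
f(V)+f(V')\le h+f(V\cap V').
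\end{equation}
Call two planes \emph{skew} if their intersection is $\{0\}$. By~\eqref{eq:super}, the values of $f$ on two skew planes sum to at most $h$. Applying~\eqref{eq:super} twice, its values on three planes with no common line sum to at most $2h$.

We need four facts about $P_1,\dots,P_K$. A nonzero vector of $P_w$ is a multiple of $e_w$, or has weight $M-1$ and vanishes at $w$, or has weight $M$ and does not vanish at $w$. The weights $1$, $M-1$, and $M$ are distinct because $M\ge3$.

\emph{(a) The planes are distinct, and a three-dimensional subspace contains at most three of them.} Indeed, $e_w$ is the only unit vector in $P_w$, and the unit vectors are independent.

\emph{(b) A line lies in at most $c$ of the planes.} A line spanned by a vector of weight $1$, $M-1$, or $M$ lies in at most $1$, $K-M+1$, or $M$ of them, respectively. Other lines lie in none.

\emph{(c) If a line $\ell$ is not in $P_w$, then $P_w$ is skew to all but at most two of the planes that contain $\ell$.} A plane that contains $\ell$ and meets $P_w$ in a line lies in $\ell+P_w$. This three-dimensional space also contains $P_w$, so (a) applies.

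\emph{(d) Four or more of the planes, no two skew, have a common line.} Let two of them, $P$ and $P'$, meet in the line $\ell$, and suppose that a third, $P''$, does not contain $\ell$. Then $P''$ meets $P$ and $P'$ in distinct lines, so it lies in the three-dimensional space $P+P'$. By (a), a fourth plane is not contained in $P+P'$, so it meets $P+P'$ in a single line. This line must lie in each of $P$, $P'$, and $P''$. It therefore equals $\ell$ and lies in $P''$, a contradiction.

Since $K\ge4$ and $c<K$, facts (b) and (d) show that some two planes are skew. This proves~\eqref{eq:min}.

To prove~\eqref{eq:sum}, choose as many disjoint pairs of skew planes as possible, say $\nu$ pairs. Let $\mathcal U$ be the set of the $K-2\nu$ unpaired planes. No two planes of $\mathcal U$ are skew. We have
\[
\sum_wf(P_w)\le(\nu+|\mathcal U|)h=(K-\nu)h,
\]
so we may assume $K-\nu\ge c+1$. Then $|\mathcal U|\ge2c+2-K\ge3$. We show that $|\mathcal U|=3$ and $\sum_wf(P_w)\le(\nu+2)h$. This suffices, because then $\nu+2=(K+1)/2\le c$. There are two cases.

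In the first case, the planes of $\mathcal U$ have no common line. By (d), $|\mathcal U|=3$. These three planes contribute at most $2h$, and the pairs contribute at most $\nu h$.

In the second case, the planes of $\mathcal U$ share a line $\ell$. Since $|\mathcal U|+\nu>c$, fact (b) gives a chosen pair $\{G,G'\}$ in which neither plane contains $\ell$. By (c), each of $G$ and $G'$ is skew to at least $|\mathcal U|-2$ planes of $\mathcal U$. If $|\mathcal U|\ge4$, we could pair $G$ and $G'$ with two distinct planes of $\mathcal U$, contradicting the maximality of $\nu$. So $\mathcal U=\{P,P',P''\}$, where we may take $P''$ skew to $G'$. The planes $P$, $P'$, and $G$ have no common line, since $P\cap P'=\ell$, and they contribute at most $2h$. The pair $\{P'',G'\}$ and the other $\nu-1$ pairs contribute at most $\nu h$.
\end{proof}

\begin{lemma}\label{lem:conv}
For every $q$ and every $N\ge1$,
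\[
\CII(q)\le1-\frac{1-\rho}{N},\qquad\hCII(q)\le1-\frac1{2N}.
\]
\end{lemma}

\begin{proof}
Fix an instance $\omega$ and let $P=\operatorname{span}\{e_W,y\}$. The message $X_W$ is independent of $Y$ and is determined by $Y$ and the answers. Hence, for every $n$,
\begin{align}
D(\omega)&\ge H(A_{[N]}|Y)=L+H(A_{[N]}|Y,X_W)\nonumber\\
&\ge L+H(A_n)-I(A_n;P\cdot X).\label{eq:basic}
\end{align}

Now fix a server $n$ and a value of $Q_n$ of positive probability. This fixes $A_n$ as a function of $X$. By privacy, $W$ is still uniform, so for every $w$ some instance has this query and demand $w$. Among these instances choose one that maximizes $I(A_n;P\cdot X)$, and call its plane $P_w$.

By~\eqref{eq:sum}, the mean of $I(A_n;P\cdot X)$ given this value of $Q_n$ is at most $\rho H(A_n)$. Taking expectations in~\eqref{eq:basic} gives $D\ge L+(1-\rho)\E H(A_n)$. Averaging over $n$ gives $D\ge L+(1-\rho)D/N$, which is the first bound.

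For the second bound, choose the server $n$ and the value of $Q_n$ to maximize $H(A_n)$. Then $H(A_n)\ge\widehat D/N$. By~\eqref{eq:min}, some instance with this query has $I(A_n;P\cdot X)\le H(A_n)/2$. For that instance,~\eqref{eq:basic} gives $\widehat D\ge L+\widehat D/(2N)$.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:II}}
It suffices to take $m=1$. Each server will return only a short digest of a linear combination, defined as follows.

Given a map $\tau:\F_q\to\Sigma$, let
\[
\Delta=\{x-x':\tau(x)=\tau(x')\},
\]
so that $0\in\Delta$ and $\Delta=-\Delta$. The map $\tau$ and elements $\beta_1,\dots,\beta_d\in\F_q^\times$ form a \emph{$d$-splitter} if
\begin{equation}\label{eq:split}
\beta_ix\in\Delta+\Delta+\Delta\ \text{ for all }i\in[d]\quad\Longrightarrow\quad x=0.
\end{equation}
Multiplying all the $\beta_i$ by the same nonzero scalar preserves~\eqref{eq:split}.

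\begin{lemma}\label{lem:split}
For every $q=p^r$ and $d\ge1$, there is a $d$-splitter with $\log|\Sigma|\le(1+\varepsilon)(\log q)/d$. Here $\varepsilon=0$ if $d$ divides $r$, and $\varepsilon=2d/\sqrt{\log q}$ otherwise.
\end{lemma}

\begin{proof}
Let $s=\lceil r/d\rceil$, let $\xi$ be a primitive element of $\F_q$, and let $\Tr$ be the trace from $\F_q$ to $\F_p$. Take
\[
\tau(x)=(\Tr(\xi^jx))_{0\le j<s},\qquad\beta_i=\xi^{(i-1)s}.
\]
As $\tau$ is additive, $\Delta+\Delta+\Delta=\ker\tau$. The hypothesis of~\eqref{eq:split} gives $\Tr(\xi^jx)=0$ for $0\le j<r$. These powers of $\xi$ form a basis over $\F_p$, so $x=0$. Here $\log|\Sigma|=s\log p$, which equals $(\log q)/d$ if $d$ divides $r$ and is always at most $(1+d/r)(\log q)/d$. This proves the lemma if $d$ divides $r$ or $r\ge\frac12\sqrt{\log q}$.

Otherwise $d\ge2$ and $\log p>2\sqrt{\log q}$, so $p\ge5$. Let $b=\lceil p^{1/d}\rceil$, which is less than $p$, and let $\beta_i=b^{i-1}\in\F_p^\times$. Write elements of $\F_q$ in a basis over $\F_p$, with coordinates in $\{0,\dots,p-1\}$. Let $\tau$ replace each coordinate $a$ by $\lfloor6ba/p\rfloor$.

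Let $\|\cdot\|$ denote the distance to the nearest integer. Each coordinate $a$ of an element of $\Delta$ has $\|a/p\|<1/(6b)$. Under the hypothesis of~\eqref{eq:split}, each coordinate $a$ of $x$ therefore satisfies $\|b^ia/p\|<1/(2b)$ for $0\le i<d$. For these $i$ it follows that $\|b^{i+1}a/p\|=b\|b^ia/p\|<1/2$. Hence $\|a/p\|<1/(2b^d)\le1/(2p)$, which forces $a=0$. Since $6b\le12p^{1/d}$,
\[
\log|\Sigma|\le r\log(6b)\le\Bigl(1+\frac{4d}{\log p}\Bigr)\frac{\log q}{d},
\]
and $4d/\log p<2d/\sqrt{\log q}$.
\end{proof}

Both protocols use the vector $z=y-y_We_W$. Given $W$, it is uniform among the vectors of weight $M-1$ that vanish at $W$, and $y_W$ is uniform on $\F_q^\times$ and independent of $z$.

To check recoverability, we let $Z$ be the difference of two databases that give the same $Y$ and the same answers, and we show that $Z_W=0$. Such a difference satisfies
\begin{equation}\label{eq:diff}
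y\cdot Z=0,\qquad z\cdot Z=-y_WZ_W,
\end{equation}
and $v\cdot Z\in\Delta$ whenever $\tau(v\cdot X)$ is part of an answer.

\subsubsection*{Direct-or-Aligned (DA) Protocol}
Let $N\ge2$ and $q\ge N+1$. Take an $(N-1)$-splitter from Lemma~\ref{lem:split}. Choose $\lambda_N\notin\{0,-\beta_1,\dots,-\beta_{N-1}\}$, and put $\lambda_n=\lambda_N+\beta_n$ for $n<N$. All the $\lambda_n$ are nonzero. We distinguish $2M\le K+1$ (Case~1) and $2M>K+1$ (Case~2).

\emph{Step 1:} The user selects the \emph{direct mode} with probability
\[
\pi=\frac{N\rho}{N-1+\rho},
\]
and the \emph{aligned mode} otherwise.

\emph{Step 2:} In the direct mode, the user sets $v_n=\beta_nu$ for $n<N$ and $v_N=0$, with $u$ chosen as follows.
\begin{itemize}
\item Case 1: $u=z$.
\item Case 2: $u=z+te_W$, with $t$ uniform on $\F_q^\times\setminus\{y_W\}$.
\end{itemize}
In the aligned mode, the user draws $t$ uniformly from $\F_q^\times$ and sets $v_n=v+\lambda_nu$ for all $n\in[N]$, with $u$ and $v$ chosen as follows.
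\begin{itemize}
\item Case 1: $u=te_W$, and $v$ is uniform among the vectors of weight $M-2$ that vanish at $W$.
\item Case 2: $u=z$ and $v=te_j$, with $j$ uniform on $[K]\setminus S$.
\end{itemize}

\emph{Step 3:} The user sends $v_1,\dots,v_N$ to the servers, one each, in uniformly random order.

\emph{Step 4:} A server that receives a nonzero vector $v_n$ returns $\tau(v_n\cdot X)$. A server that receives $0$ returns nothing.

\begin{lemma}\label{lem:DA}
The DA protocol is a PIR-CSI--II protocol of rate at least $(1-\frac{1-\rho}{N})/(1+\varepsilon)$, with $\varepsilon$ as in Lemma~\ref{lem:split} for $d=N-1$.
\end{lemma}

\begin{proof}
In the direct mode, $\beta_n(u\cdot Z)\in\Delta$ for all $n<N$. In the aligned mode, $\beta_n(u\cdot Z)=v_n\cdot Z-v_N\cdot Z\in\Delta+\Delta$. In both modes,~\eqref{eq:split} gives $u\cdot Z=0$. By~\eqref{eq:diff}, $u\cdot Z$ is one of $-y_WZ_W$, $(t-y_W)Z_W$, and $tZ_W$, and its coefficient is nonzero. So $Z_W=0$, which proves recoverability.

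For privacy, condition on $W=w$. Let $k=M-1$ in Case~1 and $k=M$ in Case~2. Call a vector of weight $k$ \emph{favorable} if it vanishes at $w$ in Case~1, or does not vanish at $w$ in Case~2. In both cases, a fraction $\rho$ of the vectors of weight $k$ is favorable.

In the direct mode, each nonzero $v_n$ is uniform on the favorable vectors. In Case~2 this holds because $t$, after averaging over $y_W$, is uniform on $\F_q^\times$ and independent of $z$. In the aligned mode, each $v_n$ is uniform on the unfavorable vectors of weight $k$. Indeed, its support is uniform among the unfavorable supports, and its nonzero entries are independent and uniform because $\lambda_n\ne0$.

A given server thus receives $0$ with probability $\pi/N$. It receives a uniform favorable vector and a uniform unfavorable vector with the respective probabilities
\[
\frac{\pi(N-1)}{N}=\frac{\rho(N-1)}{N-1+\rho},\qquad1-\pi=\frac{(1-\rho)(N-1)}{N-1+\rho}.
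\]
These are in the ratio $\rho:(1-\rho)$. A nonzero query is therefore uniform on all vectors of weight $k$, and the law of the query does not depend on $w$.

The expected number of nonempty answers is $N-\pi=N(N-1)/(N-1+\rho)$. Each has entropy at most $(1+\varepsilon)L/(N-1)$. Hence $D\le(1+\varepsilon)NL/(N-1+\rho)$, which gives the rate.
\end{proof}

\subsubsection*{Direct-and-Aligned (DAA) Protocol}
Here every server returns one direct digest and one aligned digest, without knowing which is which.

Let $N\ge1$ and $q\ge N+2$. Take a $(2N-1)$-splitter from Lemma~\ref{lem:split}, and name its elements $\alpha_1,\dots,\alpha_N,\alpha'_1,\dots,\alpha'_{N-1}$. Since $q-1>N$, we can rescale them so that $\alpha_n\ne-1$ for all $n\in[N]$. Put $\alpha'_N=\alpha_N$. A query is a triple $(a,j,t)$, where $a\in\F_q^K$ has weight $M-1$, $j\in[K]\setminus\supp a$, and $t\in\F_q^\times$.

\emph{Step 1:} The user selects Mode~1 with probability $(K-M+1)/K$, and Mode~2 otherwise.

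\emph{Step 2:} In Mode~1, the user draws $j$ uniformly from $[K]\setminus\supp z$ and $t$ uniformly from $\F_q^\times$, and sets $a_n=z$ and $t_n=t$ for all $n$. In Mode~2, the user draws $j$ uniformly from $S\setminus\{W\}$ and sets
\[
a_n=\alpha_n^{-1}(y-y_je_j)+y_We_W,\qquad t_n=\alpha'_n\alpha_n^{-1}y_j.
\]

\emph{Step 3:} The user sends $(a_n,j,t_n)$ to server $n$.

\emph{Step 4:} Server $n$ returns
\[
\tau(\alpha_n\,a_n\cdot X)\quad\text{and}\quad\tau(\alpha'_n\,a_n\cdot X+t_nX_j).
\]

\begin{lemma}\label{lem:DAA}
The DAA protocol is a PIR-CSI--II protocol of worst-case rate at least $(1-\frac1{2N})/(1+\varepsilon)$, with $\varepsilon$ as in Lemma~\ref{lem:split} for $d=2N-1$.
\end{lemma}

\begin{proof}
In Mode~1, put $x=z\cdot Z=-y_WZ_W$. Equality of the answers gives $\alpha_nx\in\Delta$ and $\alpha'_nx+tZ_j\in\Delta$ for all $n$. Since $\alpha'_N=\alpha_N$,
\[
\alpha'_nx=(\alpha'_nx+tZ_j)-(\alpha'_Nx+tZ_j)+\alpha_Nx
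\]
lies in $\Delta+\Delta+\Delta$. By~\eqref{eq:split}, $x=0$.

In Mode~2, put $x=y_WZ_W$. By~\eqref{eq:diff}, $a_n\cdot Z=x-\alpha_n^{-1}y_jZ_j$. Equality of the answers now gives $\alpha_nx-y_jZ_j\in\Delta$ and $\alpha'_nx\in\Delta$ for all $n$. Hence
\[
\alpha_nx=(\alpha_nx-y_jZ_j)-(\alpha_Nx-y_jZ_j)+\alpha'_Nx
\]
lies in $\Delta+\Delta+\Delta$, and again $x=0$. In both modes $Z_W=0$, which proves recoverability.

For privacy, fix $n$ and condition on $W=w$. In Mode~1, the query is uniform on the triples $(a,j,t)$ with $w\notin\supp a$. In Mode~2, the vector $a_n$ has support $S\setminus\{j\}$. Its entry at $w$ is $(1+\alpha_n^{-1})y_w$, its other nonzero entries are $\alpha_n^{-1}y_i$, and $t_n=\alpha'_n\alpha_n^{-1}y_j$. All these multipliers are nonzero constants. So $(y,j)\mapsto(a_n,j,t_n)$ is a bijection from the equally likely choices of $(y,j)$ onto the triples with $w\in\supp a$.

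The triples with $w\in\supp a$ form a fraction $(M-1)/K$ of all triples, and this is exactly the probability of Mode~2. The query is therefore uniform on all triples, for every $w$.

Every instance downloads $2N$ elements of $\Sigma$. Hence $\widehat D\le2N(1+\varepsilon)L/(2N-1)$, which gives the rate.
\end{proof}

It remains to check the field sizes. If $q=p^r\ge3$, $N\ge2$, and $N-1$ divides $r$, then $q\ge\max\{3,2^{N-1}\}\ge N+1$, so Lemma~\ref{lem:DA} applies with $\varepsilon=0$. If $q=p^r\ge3$ and $2N-1$ divides $r$, then $q\ge\max\{3,2^{2N-1}\}\ge N+2$, so Lemma~\ref{lem:DAA} applies with $\varepsilon=0$. For any $q\ge N+2$, the lemmas apply with $\varepsilon\le4N/\sqrt{\log q}$. Together with Lemma~\ref{lem:conv}, this proves Theorem~\ref{thm:II}.

\end{document}
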